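# Exact gradient complexity of stochastic Block-Coordinate Frank-Wolfe methods with Short Step Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an average of $n$ smooth functions over a product of $l$ polytopes and count the block gradients evaluated. We assume a global Kurdyka-Łojasiewicz inequality and mean-square Lipschitz gradient noise, but no convexity. For parallel, Gauss-Southwell and random block selection, a Frank-Wolfe method with Short Step Chain reaches expected accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. If $n\ge\varepsilon^{-\alpha}$ for a fixed $\alpha>1/2$, it uses $(1+o(1))N^*(\varepsilon)$ block gradients, where $N^*$ is an explicit Neyman allocation cost. In the worst case no algorithm succeeds with a smaller leading constant. For strongly convex $C^2$ objectives and independent samples we also find the local minimax constant, without strict complementarity. Adaptive versions of the method come arbitrarily close to it, and for nondegenerate Gaussian noise no algorithm improves on it. It can be $l$ times smaller than the best constant attainable with full sample gradients.

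## Introduction

The method of Frank and Wolfe (FW) [7] handles constraints through linear minimization instead of projection. On polytopes, its Away-Step and Pairwise variants converge linearly for strongly convex objectives [2, 17]. We are interested in the empirical risk minimization (ERM) problem

$$\min_{x\in P}F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad P=P_1\times\dots\times P_l\subset\mathbb R^p,$$

where each $P_j$ is a polytope. Block-coordinate FW (BCFW) methods [18] exploit the product structure. The Short Step Chain (SSC) of [23] removes the short steps that obstruct their analysis, and [4] used it to obtain a linear rate $q^k$ with exact gradients.

When $n$ is large, gradients must be sampled. Stochastic FW variants with a linear rate were studied in [11], and in [10] for blocks, under a hypothesis on the frequency of drop steps. The thesis [T] combines [4] and [11]. Its main result (Theorems 3.2.6 and 3.2.8) gives an expected error $O(q^k)$ with batches of order $q^{-4k}$, for strongly convex $f_i$ and parallel or Gauss-Southwell (GS) selection. This amounts to order $\varepsilon^{-4}$ sample gradients. Random selection, non-strongly convex objectives and variance reduction are left open there.

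Other projection-free methods for strongly convex problems use far fewer samples, but about $1/\varepsilon$ linear minimizations [9, 13, 19]. Outside the projection-free setting, the asymptotic constant of the empirical minimizer is attained in [8, 22]. Duchi and Ruan [6] prove that it is locally optimal under constraints and strict complementarity, and [14, 16] give finite-sample results. These works evaluate whole sample gradients. For coordinate oracles, [1] gives minimax rates up to constant factors.

We determine how many *block* gradients are needed, including the leading constant, while keeping a logarithmic number of linear minimizations. We assume a global Kurdyka-Łojasiewicz (KL) inequality with constant $\sigma$ and mean-square Lipschitz noise. The results hold for all three selection rules.

1. Batches of order $q^{-k}$ already give the rate $q^k$ (Theorem 2.2.1).
2. Let $s_j^2$ bound the noise variance of block $j$ at the minimizers, and put
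$$N^*(\varepsilon)=\min\Big\{\sum_j m_j:\ 0<m_j\le n,\ \ \sum_j s_j^2\Big(\frac1{m_j}-\frac1n\Big)\le2\sigma\varepsilon\Big\}.\tag{0.0.1}$$
For $\varepsilon\to0$ and $n\ge\varepsilon^{-\alpha}$ with $\alpha>1/2$, the worst-case complexity is $(1+o(1))N^*(\varepsilon)$ (Theorems 3.1.1 and 3.1.2).
3. For strongly convex $C^2$ objectives and independent samples, adaptive methods with $N$ block gradients have error $(\Gamma'+o(1))/(2N)$, with $\Gamma'$ arbitrarily close to an explicit constant $\Gamma$. For nondegenerate Gaussian noise, $\Gamma$ is locally minimax optimal (Theorems 3.2.2 and 3.2.3). It can be $l$ times smaller than the constant of [6], measured in block gradients.

Several tools are borrowed. The anchored gradient estimate is SVRG [15], with a sampled anchor as in [8, 20]. The allocation (0.0.1) is Neyman's [21], and Gaussian priors are a classical tool for finite populations (compare [3]). Estimators that combine samples over subsets come from [5, 24]. The new part is the reduction of the constrained problem to a single gradient estimate, with no loss in the constant, and the exact complexities that follow.

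Chapter 1 studies one block step with an inexact gradient. Chapter 2 describes the algorithms and proves the reduction. Chapter 3 contains the matching upper and lower bounds.

## Notation and preliminaries

We write $F(x)=\mathbb Ef(\xi,x)$ with $\xi$ uniform on $\{1,\dots,n\}$. A general distribution of $\xi$, with $\nabla F=\mathbb E\nabla f$, is also allowed; then we set $n=\infty$ and $1/n=0$. Subscripts $j$ denote blocks. Let $X^*$ be the set of minimizers, $h=F-\min_PF$, and $\zeta(\xi,x)=\nabla f(\xi,x)-\nabla F(x)$.

Our unit of cost is the **block gradient**: one evaluation of $\nabla_jf(\xi,x)$, for a new or previously used sample $\xi$. A full sample gradient costs $l$ units.

Let $N_P(x)$ be the normal cone and $\pi_x(w)=\operatorname{dist}(w,N_P(x))$. This is also the largest slope $\langle w,d\rangle/\|d\|$ of a feasible direction at $x$, or $0$ if no slope is positive. On a product, $\pi_x(w)^2=\sum_j\pi_{x_j}(w_j)^2$.

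**Assumption.** The following hold throughout.

- **(A1)** $\nabla F$ is $L$-Lipschitz on $P$, and $\mathbb E\|\zeta(\xi,x)-\zeta(\xi,y)\|^2\le\Lambda^2\|x-y\|^2$ for $x,y\in P$. There are $s_j>0$ with $\mathbb E\|\zeta_j(\xi,x^*)\|^2\le s_j^2$ for all $x^*\in X^*$.
- **(A2)** $\pi_x(-\nabla F(x))^2\ge2\sigma h(x)$ for all $x\in P$, with $0<\sigma\le L$.
- **(A3)** Each block has a direction rule. Given $(y,w)$, it returns $d=0$ if $\pi_y(w)=0$. Otherwise it returns $d\ne0$, with a positive maximal feasible step, such that $\langle w,d\rangle\ge\tau\pi_y(w)\|d\|$, where $\tau\in(0,1]$. The SSC terminates with this rule.

Away-Step and Pairwise directions satisfy (A3) on every polytope [23, Proposition 3.1 and Section 4.2]. With these directions an SSC needs one linear minimization.

If each $f_i$ is $\sigma_i$-strongly convex with $L_i$-Lipschitz gradient, as in [T], then (A1) and (A2) hold with $\sigma$, $L$, $\Lambda^2$ equal to the averages of $\sigma_i$, $L_i$, $L_i^2$. In general, (A2) allows nonconvex $F$ and non-isolated minimizers.

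Let $\nu=1$ for parallel selection and $\nu=l$ for GS or random selection. Put

$$s^2=\sum_js_j^2,\qquad \chi=\frac{L(1+\tau)^2}{\sigma\tau^2}\ge4,\qquad \rho=\frac1{3\nu\chi},\qquad q=1-\frac1{4\nu\chi}=1-\frac34\rho .$$

The number $q$ is the deterministic rate of [4]. The *data* are $L,\Lambda,\sigma,\tau,l,s_1,\dots,s_l$ and a bound $h_0\ge h(x^{(0)})$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the data.

# Chapter 1. Block steps with inexact gradients

## 1.1 The Short Step Chain

The procedure $\mathrm{SSC}(\bar x,w)$ of [23] starts from $y^{(0)}=\bar x$. At step $i$ it takes the direction $d^{(i)}$ given by the rule at $(y^{(i)},w)$, and returns $y^{(i)}$ if $d^{(i)}=0$. Otherwise it sets $\mu_i=\langle w,d^{(i)}\rangle/\|d^{(i)}\|$ and

$$B=\{y:L\|y-\bar x\|^2\le\langle w,y-\bar x\rangle\},\qquad \Omega_i=B\cap\{y:\|y-\bar x\|\le\mu_i/L\}.$$

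Let $\beta_i$ be the largest step along $d^{(i)}$ that stays in $\Omega_i$, with $\beta_i=0$ if $y^{(i)}\notin\Omega_i$. The procedure moves by the smaller of $\beta_i$ and the maximal feasible step. It returns the new point if the step taken is $\beta_i$, and continues otherwise.

The next lemma is essentially contained in [4, 23].

**Lemma 1.1.1.** *Let $x^+=\mathrm{SSC}(\bar x,w)$ and $\Delta=\langle w,x^+-\bar x\rangle$. Then $L\|x^+-\bar x\|^2\le\Delta$, and some point $y$ of the chain satisfies*
$$L\|y-\bar x\|^2\le\langle w,y-\bar x\rangle\le\Delta,\qquad \tau\pi_y(w)\le\sqrt{L\Delta}.$$

*Proof.* The chain stays in $B$, and $\langle w,y^{(i)}\rangle$ is nondecreasing. So only the last inequality needs proof. If the chain stops at a zero direction, take $y=x^+$.

Otherwise the first step has positive length, so $\Delta>0$. We claim that some $\mu_i$ is at most $L\|x^+-\bar x\|$. If this fails for the last direction, then $x^+$ lies on the boundary of $B$, and
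$$L\|x^+-\bar x\|^2=\Delta=\sum_i\mu_i\|y^{(i+1)}-y^{(i)}\|\ge\big(\min_i\mu_i\big)\|x^+-\bar x\|.$$
This proves the claim. For such an $i$, (A3) gives $\tau\pi_{y^{(i)}}(w)\le\mu_i\le\sqrt{L\Delta}$. ∎

## 1.2 Block selection and one-step estimates

Given $x\in P$ and a vector $g$, define
$$x_j^+=\mathrm{SSC}(x_j,-g_j),\qquad \Delta_j=\langle-g_j,x_j^+-x_j\rangle,\qquad \Delta=\sum_j\Delta_j .$$
The block step $\mathrm{STEP}(x,g)$ replaces $x_j$ by $x_j^+$ for $j\in\mathcal M$ and keeps the other blocks. There are three choices of $\mathcal M$.

- **Parallel:** all blocks.
- **GS:** one block maximizing $\Delta_j$.
- **Random:** one uniform block, independent of $g$ and of the past. The other $\Delta_j$ are used only in the analysis.

With $x'=\mathrm{STEP}(x,g)$ and $\Delta'=\sum_{j\in\mathcal M}\Delta_j$, all three rules satisfy
$$L\|x'-x\|^2\le\Delta',\qquad\mathbb E\Delta'\ge\mathbb E\Delta/\nu.\tag{1.2.1}$$

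**Lemma 1.2.1.** *Let $g=\nabla F(x)+a$. There are $y\in P$ and $v\in\nabla F(y)+N_P(y)$ with*
$$\|v+a\|\le(1+1/\tau)\sqrt{L\Delta},\qquad F(x)-F(y)\le\tfrac32\Delta+\|a\|\sqrt{\Delta/L}.\tag{1.2.2}$$
*Moreover,*
$$\sqrt{h(x)}\le\frac{\|a\|}{\sqrt{2\sigma}}+\sqrt{\tfrac98\chi\Delta}.\tag{1.2.3}$$

*Proof.* Assemble $y$ from the points given by Lemma 1.1.1 in each block. Then $L\|y-x\|^2\le\langle-g,y-x\rangle\le\Delta$, and some $u\in N_P(y)$ has $\|g+u\|\le\sqrt{L\Delta}/\tau$. For $v=\nabla F(y)+u$ we have $v+a=(g+u)+\nabla F(y)-\nabla F(x)$, which gives the first bound. The second follows from
$$F(x)-F(y)\le\langle a-g,y-x\rangle+\tfrac L2\|y-x\|^2.$$

By (A2), $h(y)\le\|v\|^2/(2\sigma)$. Put $A=\|a\|/\sqrt{2\sigma}$. Using $\sigma\le L$ and then $\chi\ge4$,
$$h(x)\le\big(A+\sqrt{\chi\Delta/2}\big)^2+\tfrac32\Delta+A\sqrt{2\Delta}\le A^2+3A\sqrt{\chi\Delta/2}+\tfrac78\chi\Delta .$$
The right side is at most the square of the right side of (1.2.3). ∎

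The coefficient of $\|a\|$ in (1.2.3) does not involve $\tau$ or $L$. This is what makes exact constants possible.

**Lemma 1.2.2.** *Let $\nabla\Psi$ be $(L+\lambda)$-Lipschitz on $P$, let $g=\nabla\Psi(x)+u$, and let $x'=\mathrm{STEP}(x,g)$. Then*
$$\Psi(x')\le\Psi(x)-\Big(\frac5{12}-\frac\lambda{2L}\Big)\Delta'+\frac3L\|u\|^2.\tag{1.2.4}$$
*For $\Psi=F$ and $\lambda=0$,*
$$\mathbb Eh(x')\le(1-\rho)\,\mathbb Eh(x)+\frac4L\mathbb E\|u\|^2.\tag{1.2.5}$$

*Proof.* The descent lemma and (1.2.1) give
$$\Psi(x')-\Psi(x)\le-\Delta'+\|u\|\sqrt{\Delta'/L}+\frac{L+\lambda}{2L}\Delta'.$$
The middle term is at most $\Delta'/12+3\|u\|^2/L$, which proves (1.2.4).

Next, (1.2.3) and $(A+A')^2\le10A^2+\frac{10}9A'^2$ give $\Delta\ge\frac4{5\chi}\big(h(x)-5\|u\|^2/\sigma\big)$. Insert this into (1.2.4) through (1.2.1). The coefficient of $\mathbb E\|u\|^2$ is $\frac5{3\nu\chi\sigma}+\frac3L\le\frac4L$, because $\chi\sigma\ge4L$. ∎

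We also need the well-known fact that the KL inequality implies quadratic growth.

**Lemma 1.2.3.** *For $x\in P$, $\operatorname{dist}(x,X^*)^2\le2h(x)/\sigma$.*

*Proof.* Fix $0<\gamma<\sqrt{\sigma/2}$ and let $y$ minimize $\sqrt{h(y)}+\gamma\|y-x\|$ over $P$. If $h(y)>0$, optimality gives $\pi_y(-\nabla F(y))\le2\gamma\sqrt{h(y)}$, which contradicts (A2). Hence $y\in X^*$ and $\gamma\|y-x\|\le\sqrt{h(x)}$. Let $\gamma\to\sqrt{\sigma/2}$. ∎

# Chapter 2. Stochastic variants of BCFW with SSC

## 2.1 The algorithms

The first algorithm is that of [T], with smaller batches and with the fixed constant $L$ inside the SSC. Put $m_0=\max\{1,128\Lambda^2/(\rho\sigma L)\}$.

**Algorithm 1** (Stochastic BCFW with SSC). For $k=0,1,\dots$:

1. Let $g^{(k)}$ be the mean of $\lceil m_0q^{-k}\rceil$ fresh independent sample gradients at $x^{(k)}$.
2. Set $x^{(k+1)}=\mathrm{STEP}(x^{(k)},g^{(k)})$.

Running it for $\lceil\log(1/\eta)/\log(1/q)\rceil$ iterations, with $0<\eta\le1$, is called a *warm-up to level $\eta$*.

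The second algorithm reuses an estimate $\hat g$ of the gradient at an anchor point $z$.

**Algorithm 2** (Anchored BCFW with SSC; inputs $z,\hat g,\lambda,T,b$). Set $x^{(0)}=z$. For $k=0,\dots,T-1$:

1. Draw fresh independent samples $\xi_1,\dots,\xi_b$ and set
$$g^{(k)}=\hat g+\frac1b\sum_{i=1}^b\big[\nabla f(\xi_i,x^{(k)})-\nabla f(\xi_i,z)\big]+\lambda(x^{(k)}-z).$$
2. Set $x^{(k+1)}=\mathrm{STEP}(x^{(k)},g^{(k)})$.

With $e=\hat g-\nabla F(z)$, we can write
$$g^{(k)}=\nabla F(x^{(k)})+e+\lambda(x^{(k)}-z)+u^{(k)},\qquad\mathbb E\|u^{(k)}\|^2\le\frac{\Lambda^2}b\mathbb E\|x^{(k)}-z\|^2.\tag{2.1.1}$$
When minimizers are not isolated, the fixed error $e$ can push the iterates along $X^*$. The term in $\lambda$ limits this drift.

**Algorithm 3** (inputs $\varepsilon$ and an integer $t$ with $t^2\varepsilon\le1$).

1. Obtain $z$ by a warm-up to level $t^2\varepsilon$.
2. Compute an estimate $\hat g$ of $\nabla F(z)$.
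3. Run Algorithm 2 with $\lambda=L/t^3$, $T=t^5$ and $b=t^9$.
4. Return $\hat x=x^{(\hat k)}$, with $\hat k$ independent and uniform on $\{0,\dots,T-1\}$.

## 2.2 Convergence analysis

**Theorem 2.2.1.** *Under (A1)–(A3) and any of the three selection rules, Algorithm 1 satisfies*
$$\mathbb Eh(x^{(k)})\le C_0q^k,\qquad C_0=h_0+\frac{64s^2}{\rho Lm_0}.$$
*Also $h(x^{(k)})/\omega^k\to0$ almost surely for every $\omega\in(q,1)$. A warm-up to level $\eta$ gives $\mathbb Eh\le C_0\eta$ with at most $C/\eta$ block gradients.*

*Proof.* By (A1) and Lemma 1.2.3, $\mathbb E\|\zeta(\xi,x)\|^2\le2s^2+4\Lambda^2h(x)/\sigma$. Then (1.2.5) and the choice of $m_0$ give
$$\mathbb Eh(x^{(k+1)})\le\Big(q-\frac\rho8\Big)\mathbb Eh(x^{(k)})+\frac{8s^2}{Lm_0}q^k,$$
and the first claim follows by induction. The series $\sum_kh(x^{(k)})/\omega^k$ has finite mean, which gives the second claim. Summing the batch sizes bounds the warm-up cost by $2lm_0/((1-q)\eta)$. ∎

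**Obs.** The rate in [T] is the largest value of the expression defining $q$ over the sampled averages of $\sigma_i$ and $L_i$. By the law of large numbers it is at least $q$. So Theorem 2.2.1 gives a rate at least as good, with batches of order $q^{-k}$ instead of $q^{-4k}$.

We can now reduce the optimization problem to the estimation of one gradient.

**Theorem 2.2.2.** *Let $t\ge\max\{2,48\Lambda^2/L^2\}$, and suppose that $W:=\mathbb E\|e\|^2\le c_1\varepsilon$ in Algorithm 3. With $C$ depending also on $c_1$,*
$$\mathbb Eh(\hat x)\le\frac W{2\sigma}+\frac{C\varepsilon}t.\tag{2.2.1}$$
*If $F$ is $\sigma$-strongly convex, there are also random $y\in P$ and $v\in\nabla F(y)+N_P(y)$ with*
$$\mathbb E\|v+e\|^2\le C\varepsilon/t^2,\qquad\mathbb E[F(\hat x)-F(y)]\le C\varepsilon/t.\tag{2.2.2}$$
*The algorithm makes at most $\log(1/\varepsilon)/\log(1/q)+1+t^5$ block steps. Apart from computing $\hat g$, it uses at most $C/(t^2\varepsilon)+2lt^{14}$ block gradients.*

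*Proof.* The counts follow from Theorem 2.2.1. Define
$$a^{(k)}=e+\lambda(x^{(k)}-z),\qquad\Psi(x)=h(x)+\frac1{2\lambda}\|e+\lambda(x-z)\|^2\ge0 .$$
By (2.1.1), $g^{(k)}=\nabla\Psi(x^{(k)})+u^{(k)}$. Let $U=\max_{k<T}\mathbb E\|u^{(k)}\|^2$, which is finite because $P$ is bounded, and put $\Theta=\mathbb E\Psi(z)+3TU/L$.

Since $\lambda\le L/6$, summing (1.2.4) and using (1.2.1) gives, for all $k\le T$,
$$\mathbb E\Psi(x^{(k)})+\frac1{3\nu}\sum_{i<k}\mathbb E\Delta^{(i)}\le\Theta.\tag{2.2.3}$$
In particular $\mathbb E\|a^{(k)}\|^2\le2\lambda\Theta$. As $\lambda(x^{(k)}-z)=a^{(k)}-a^{(0)}$, we get $\mathbb E\|x^{(k)}-z\|^2\le8\Theta/\lambda$. Then (2.1.1) yields
$$\frac{3TU}L\le\beta\Theta,\qquad\beta=\frac{24\Lambda^2T}{L\lambda b}=\frac{24\Lambda^2}{L^2t}\le\frac12 .$$
Therefore $\Theta\le(1+2\beta)\mathbb E\Psi(z)$. Since $\mathbb Eh(z)\le C_0t^2\varepsilon$,
$$2\lambda\Theta\le(1+2\beta)\big(W+2LC_0\varepsilon/t\big)\le W+C\varepsilon/t .$$
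It follows that $\Theta\le Ct^3\varepsilon$, and
$$\mathbb E\|a^{(\hat k)}\|^2\le W+\frac{C\varepsilon}t,\qquad U\le\frac{C\varepsilon}{t^3},\qquad\mathbb E\Delta^{(\hat k)}\le\frac{3\nu\Theta}T\le\frac{C\varepsilon}{t^2}.$$

Apply Lemma 1.2.1 at $\hat x$ with $a=a^{(\hat k)}+u^{(\hat k)}$. By (1.2.3) and Minkowski's inequality,
$$\sqrt{\mathbb Eh(\hat x)}\le\sqrt{\frac{W+C\varepsilon/t}{2\sigma}}+\frac{C\sqrt\varepsilon}t .$$
Squaring gives (2.2.1).

If $F$ is strongly convex, the minimizer is unique. Lemma 1.2.3 and (2.2.3) then give $\mathbb E\|x^{(k)}-z\|^2\le8\Theta/\sigma$. Hence $\mathbb E\|a^{(k)}-e\|^2\le8\lambda^2\Theta/\sigma\le C\varepsilon/t^3$. Both bounds in (2.2.2) now follow from (1.2.2), using Cauchy–Schwarz for the second. ∎

When the anchor gradient is exact, the term in $\lambda$ is not needed.

**Lemma 2.2.3.** *If $\hat g=\nabla F(z)$, $\lambda=0$ and $b\ge18T^2\Lambda^2/L^2$, then Algorithm 2 satisfies*
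$$\mathbb Eh(x^{(T)})\le\Big[(1-\rho)^T+\frac{24T\Lambda^2}{\rho L^2b}\Big]\mathbb Eh(z).$$

*Proof.* Define $U$ as above. By (1.2.4), $\sum_{k<T}\mathbb E\Delta'^{(k)}\le3(\mathbb Eh(z)+3TU/L)$. By (1.2.1), $\|x^{(k)}-z\|^2\le\frac TL\sum_{i<T}\Delta'^{(i)}$. Thus
$$U\le\frac{3T\Lambda^2}{Lb}\big(\mathbb Eh(z)+3TU/L\big),$$
and so $U\le6T\Lambda^2\mathbb Eh(z)/(Lb)$. Now iterate (1.2.5). ∎

**Obs.** Take $T=\lceil3/\rho\rceil$, so that $(1-\rho)^T\le q^T/2$. For a constant $b$ depending only on the data, the bracket is at most $q^T$. For any finite $n$, restarting Algorithm 2 therefore keeps the rate $q$ without growing batches, and uses $O(n\log(1/\varepsilon))$ block gradients.

# Chapter 3. Exact complexity in block gradients

## 3.1 Worst-case complexity under the KL inequality

Write $V(m)=\sum_js_j^2(1/m_j-1/n)$ and $s_{\min}=\min_js_j$. We use two properties of (0.0.1):
$$N^*(\varepsilon)\ge\frac{ln}{1+2\sigma n\varepsilon/s_{\min}^2}\ge c\min\{n,1/\varepsilon\},\qquad N^*(\varepsilon/r)\le rN^*(\varepsilon)\quad(r\ge1).\tag{3.1.1}$$
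For $n=\infty$ the fraction is read as its limit. The first property holds because every feasible $m$ has $1/m_j-1/n\le2\sigma\varepsilon/s_{\min}^2$. The second holds because replacing each $m_j$ by $\min\{n,rm_j\}$ divides $V$ by at least $r$.

**Theorem 3.1.1.** *Assume (A1)–(A3), and fix a selection rule, $\alpha>1/2$ and $\delta\in(0,1)$. There are $\varepsilon_0,C'>0$, depending only on the data, $\alpha$ and $\delta$, with the following property. For $\varepsilon\le\varepsilon_0$ and $\varepsilon^{-\alpha}\le n\le\infty$, a warm-up followed by Algorithm 2 produces $\hat x$ with $\mathbb Eh(\hat x)\le\varepsilon$, using at most*
$$(1+\delta)N^*(\varepsilon)\ \text{ block gradients}\qquad\text{and}\qquad\frac{\log(1/\varepsilon)}{\log(1/q)}+C'\ \text{ block steps.}$$

*Proof.* Put $\gamma=\delta/3$. In this proof $C'$ may change from line to line, and all $o(\cdot)$ terms refer to $\varepsilon\to0$, uniformly in $n\ge\varepsilon^{-\alpha}$.

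*Case 1: $2\sigma n\varepsilon>\gamma s_{\min}^2$.* By (3.1.1), $N^*(\varepsilon)\ge1/(C'\varepsilon)$. Let $m$ be optimal in (0.0.1) for $\varepsilon'=\varepsilon/(1+\gamma)$. Run Algorithm 3, with $\hat g_j$ the mean of $\nabla_jf(\xi,z)$ over $\lceil m_j\rceil$ samples drawn without replacement (independently if $n=\infty$).

For a centered population with mean square $\varsigma^2$, the mean of $k$ such samples has mean square $\frac n{n-1}(\frac1k-\frac1n)\varsigma^2$. Let $x^*$ be a minimizer nearest to $z$. Apply this formula, given $z$, to $\zeta_j(\cdot,x^*)$ and to $\zeta_j(\cdot,z)-\zeta_j(\cdot,x^*)$. Minkowski's inequality gives
$$\sqrt W\le\sqrt{\frac n{n-1}}\left(\sqrt{2\sigma\varepsilon'}+\Lambda\sqrt{\frac{2\sigma\varepsilon}{s_{\min}^2}\,\mathbb E\|z-x^*\|^2}\right).$$
By Lemma 1.2.3, $\mathbb E\|z-x^*\|^2\le Ct^2\varepsilon$. So for fixed $t$ we have $W\le(1+o(1))2\sigma\varepsilon'$, and Theorem 2.2.2 applies with $c_1=4\sigma$. It gives
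$$\mathbb Eh(\hat x)\le(1+o(1))\frac\varepsilon{1+\gamma}+\frac{C\varepsilon}t .$$
By (3.1.1), the cost is at most $(1+\gamma)N^*(\varepsilon)+l+C/(t^2\varepsilon)+2lt^{14}$. Choosing first $t$ large and then $\varepsilon_0$ small gives all the claims.

*Case 2: $2\sigma n\varepsilon\le\gamma s_{\min}^2$.* By (3.1.1), $ln\le(1+\gamma)N^*(\varepsilon)$. Warm up to level $A/n$. Here the constant $A$ is so large that the warm-up costs at most $\gamma N^*(\varepsilon)$ and $C_0A\ge n\varepsilon$. Compute $\nabla F(z)$ exactly, at cost $ln$. Then run Algorithm 2 with $\lambda=0$ and
$$T=\left\lceil\frac{\log(2C_0A/(n\varepsilon))}{\log(1/q)}\right\rceil,\qquad b=\left\lceil\frac{C'T^2}{n\varepsilon}\right\rceil .$$
For $C'$ large enough, Lemma 2.2.3 gives $\mathbb Eh(x^{(T)})\le\varepsilon$. Since $1/\varepsilon\le n^{1/\alpha}$, this stage costs $2lbT=O(n^{1/\alpha-1}\log^3n)=o(n)$. The total number of block steps is at most $\log(2C_0/\varepsilon)/\log(1/q)+2$. ∎

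For the lower bound, let $\mathcal Q$ be the class of problems with $P=[-1,1]^l$ and $f_i(x)=\frac\sigma2\|x\|^2-\langle a_i,x\rangle$, where, with $\bar a=\frac1n\sum_ia_i$,
$$|\bar a_j|\le\sigma,\qquad\frac1n\sum_i(a_{ij}-\bar a_j)^2\le s_j^2\qquad(j=1,\dots,l).$$
These problems satisfy the hypotheses of [T]. They satisfy (A1)–(A3) with $L=\sigma$, $\Lambda=0$, $\tau=1$ and $h_0=2\sigma l$.

**Theorem 3.1.2.** *Fix $\alpha>1/2$ and $\delta\in(0,1)$. Let $\varepsilon$ be small enough and $\varepsilon^{-\alpha}\le n<\infty$. Suppose that a randomized algorithm accesses the $f_i$ only through at most $N$ block gradients, and returns $\hat x\in P$ with $\mathbb Eh(\hat x)\le\varepsilon$ on every problem in $\mathcal Q$. Then $N\ge(1-\delta)N^*(\varepsilon)$.*

*Proof.* Fix $\gamma\in(0,1)$, and put $r=\varepsilon^{-1/4}$ and $\tilde s_j^2=(1-\gamma)s_j^2$. Draw independent $\theta_j\sim\mathcal N(0,\tilde s_j^2/r)$ and then independent $a_{ij}\sim\mathcal N(\theta_j,\tilde s_j^2)$. Since $n\ge r$, Gaussian and chi-square tail bounds show that the problem lies outside $\mathcal Q$ with probability at most $Ce^{-c_\gamma r}$, for some $c_\gamma>0$. In that case we stop the algorithm after $N$ queries, with some output in $P$.

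On $\mathcal Q$ we have $2\sigma h(x)=\|\sigma x-\bar a\|^2$. The fourth moment of $\|\sigma\hat x-\bar a\|$ is bounded. By Cauchy–Schwarz, for small $\varepsilon$,
$$\mathbb E\|\sigma\hat x-\bar a\|^2\le2\sigma\varepsilon(1+\gamma).\tag{3.1.2}$$

A block gradient reveals one entry $a_{ij}$. Each query depends only on earlier answers and internal randomness, so the posterior is the same as for a fixed set of observed entries. If $m_j$ entries of column $j$ have been seen, $\theta_j$ has posterior variance $\tilde s_j^2/(m_j+r)$. Hence $\bar a_j$ has posterior variance
$$\frac{\tilde s_j^2}{n^2}\Big[\frac{(n-m_j)^2}{m_j+r}+n-m_j\Big]\ge\tilde s_j^2\Big(\frac1{m_j+r}-\frac1{n+r}\Big)\ge\tilde s_j^2\Big(\frac1{m_j'}-\frac1n\Big),$$
where $m_j'=\min\{n,m_j+r\}$. By Jensen's inequality and (3.1.2), $V(\mathbb Em')\le2\sigma\varepsilon\frac{1+\gamma}{1-\gamma}$. Then (3.1.1) gives
$$N+lr\ge\sum_j\mathbb Em_j'\ge\frac{1-\gamma}{1+\gamma}N^*(\varepsilon).$$
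Finally $lr=o(N^*(\varepsilon))$ by (3.1.1). Take $\gamma$ small. ∎

**Obs.** When the bounds $m_j\le n$ are inactive, Cauchy–Schwarz gives
$$N^*(\varepsilon)=\frac{(s_1+\dots+s_l)^2}{2\sigma\varepsilon+s^2/n}.$$
The leading term depends neither on $L$, nor on $\tau$, nor on the selection rule. Nonconvexity and the absence of projections cost nothing to first order.

## 3.2 Local complexity for strongly convex objectives

On a given problem, noise in some directions hardly affects the solution, and noise in one block may predict noise in another. We now find the constant that accounts for both effects.

In this section samples are independent. We add the following assumption.

- **(A4)** $F$ is $\sigma$-strongly convex and $C^2$ on $\mathbb R^p$, and the Lipschitz bounds in (A1) hold on $\mathbb R^p$.

The problem is now fixed, and constants may depend on it. Let $x^*$ be the minimizer, and put
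$$g^*=\nabla F(x^*),\qquad H=\nabla^2F(x^*),\qquad\Sigma=\operatorname{Cov}\nabla f(\xi,x^*).$$
Let $\mathcal F$ be the face of $P$ on which $\langle g^*,\cdot\rangle$ is minimal, and let $\mathcal V=\operatorname{span}(\mathcal F-x^*)$. We do not assume that $x^*$ lies in the relative interior of $\mathcal F$.

If the columns of $Z$ form a basis of $\mathcal V$, set $M=Z(Z^THZ)^{-1}Z^T$, with $M=0$ if $\mathcal V=\{0\}$. Then $M$ vanishes on $\mathcal V^\perp$, $MHd=d$ for $d\in\mathcal V$, and $MHM=M$.

For a nonempty set $S$ of blocks, let $I_S$ be the coordinate projection onto those blocks. Define
$$\Gamma=\inf\Big\{\Big(\sum_S\sqrt{|S|\operatorname{tr}(MA_S\Sigma A_S^T)}\Big)^2:\ A_S=A_SI_S,\ \sum_SA_S=I\Big\}.\tag{3.2.1}$$
A *design* $\mathcal D$ consists of such matrices $A_S$ and weights $w_S>0$ with $\sum_S|S|w_S\le1$. Its risk is
$$R(\mathcal D;M,\Sigma)=\sum_S\frac{\operatorname{tr}(MA_S\Sigma A_S^T)}{w_S}.$$
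Optimizing over the weights shows that $\Gamma=\inf_{\mathcal D}R$. Fix a dense sequence of designs $\mathcal D_1,\mathcal D_2,\dots$ that does not depend on $F$. By continuity, $\Gamma_J:=\min_{i\le J}R(\mathcal D_i;M,\Sigma)$ decreases to $\Gamma$.

To state local results, we subtract $\langle\theta,x\rangle$ from every $f(\xi,x)$, with $\theta$ unknown to the algorithm. The resulting objective, gap and minimizer are $F_\theta$, $h_\theta$ and $x(\theta)$. Strong convexity gives $\|x(\theta)-x(\theta')\|\le\|\theta-\theta'\|/\sigma$.

**Lemma 3.2.1.** *For every $\gamma\in(0,1)$ there is $r>0$ such that, if $\|\theta\|,\|v\|\le r$, then*
$$x(\theta+v)\in\mathcal F\qquad\text{and}\qquad h_\theta(x(\theta+v))\le\frac{v^TMv}{2(1-\gamma)}.$$

*Proof.* The point $x(\theta)$ minimizes over $P$ the linear form given by $\nabla F(x(\theta))-\theta$. This vector tends to $g^*$ as $\theta\to0$. The finitely many vertices outside $\mathcal F$ are strictly suboptimal for $g^*$, so $x(\theta)\in\mathcal F$ for small $\theta$. Hence $d=x(\theta+v)-x(\theta)\in\mathcal V$.

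Near $x^*$ we have $\nabla^2F\succeq(1-\gamma)H$. Optimality of $x(\theta+v)$ for $F_{\theta+v}$ then gives
$$h_\theta(x(\theta+v))\le\langle v,d\rangle-\frac{1-\gamma}2d^THd .$$
Maximize the right side over $d\in\mathcal V$. ∎

The next algorithm learns a design from a short pilot run. Its parameters do not involve $H$, $\mathcal F$ or $\Sigma$.

**Algorithm 4** (inputs: a budget $N$ and an integer $J$). Put $t=\lceil(\log N)^{1/6}\rceil$.

1. Run Algorithm 1 for $t$ iterations to get $z_0$. Let $\hat g_0$ and $\hat\Sigma$ be the mean and covariance of $t^3$ fresh sample gradients at $z_0$.
2. For each coordinate vector $u$, let $\hat Hu$ be the mean of $t[\nabla f(\xi,z_0+u/t)-\nabla f(\xi,z_0)]$ over the same samples.
3. Start from $\mathcal V_1=\mathcal V_2=\{0\}$ and repeat the following $p$ times.
   - Choose a unit vector $u\perp\mathcal V_1+\mathcal V_2$ by a fixed rule.
   - Find vertices $y_\pm$ minimizing $\langle\hat g_0\pm u/t,\cdot\rangle$ over $P$.
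   - If $\langle u,y_+-y_-\rangle=0$, add $u$ to $\mathcal V_2$. Otherwise add $y_+-y_-$ to $\mathcal V_1$.
4. Form $\hat M$ from $\hat H$ and $\mathcal V_1$ by the formula for $M$, with $\hat M=0$ if the inverse does not exist. Choose the design among $\mathcal D_1,\dots,\mathcal D_J$ that minimizes $R(\cdot;\hat M,\hat\Sigma)$.
5. Run Algorithm 3 independently, with $\varepsilon=1/N$ and $\hat g=\sum_SA_S\bar g_S$. Here $\bar g_S$ is the mean of $\lceil w_S(1-1/t)N\rceil$ fresh sample gradients at $z$, evaluated only on the blocks in $S$.

Step 3 adapts the standard computation of an affine hull from a linear oracle [12].

**Theorem 3.2.2.** *Assume (A1)–(A4), and fix a selection rule and $J$. For large $N$, Algorithm 4 uses at most $N$ block gradients, $(1+o(1))\log N/\log(1/q)$ block steps, and $2p$ further linear minimizations over $P$. Its output satisfies*
$$\limsup_{N\to\infty}\ \sup_{\|\theta\|\le N^{-1/4}}N\,\mathbb Eh_\theta(\hat x)\le\frac{\Gamma_J}2 .$$

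*Proof.* The estimate $\hat g$ costs at most $(1-1/t)N+l2^l$. Everything else costs $O(N/t^2+t^{14}+q^{-t})=o(N/t)$. The step count follows from $t^5=o(\log N)$.

It suffices to prove the error bound along an arbitrary sequence $\theta=\theta_N$ with $\|\theta_N\|\le N^{-1/4}$. The data of these problems are uniformly bounded, so the constants of Chapter 2 are uniform.

*A fixed design.* Consider Step 5 with a fixed design of risk $R$. We have $e=\sum_SA_S\bar\zeta_S(z)$, where $\bar\zeta_S$ is the mean of $\zeta$ over the samples used for $S$. Let $e^*$ be the same expression at $x^*$. Since $\mathbb E\|z-x^*\|^2\to0$, (A1) gives $\mathbb E\|e-e^*\|^2=o(1/N)$. Moreover,
$$\mathbb E\|e^*\|^2=O(1/N),\qquad N\,\mathbb E[e^{*T}Me^*]\to R .$$
By the central limit theorem, $\sqrt Ne^*$ converges in law, and its second moments converge to those of the limit. Hence $N\|e^*\|^2$ is uniformly integrable.

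Take $y$ and $v$ from (2.2.2), applied to $F_\theta$. Then $y=x(\theta+v)$ and $\mathbb E\|v+e^*\|^2=o(1/N)$. Use Lemma 3.2.1 when $\|v\|\le r$ and the KL inequality for $F_\theta$ otherwise. This gives
$$\mathbb Eh_\theta(\hat x)\le\frac{\mathbb E[v^TMv]}{2(1-\gamma)}+\frac1{2\sigma}\mathbb E\big[\|v\|^2\mathbf 1_{\|v\|>r}\big]+o(1/N).$$
The middle term is $o(1/N)$, because
$$\|v\|^2\mathbf 1_{\|v\|>r}\le4\|v+e^*\|^2+4\|e^*\|^2\mathbf 1_{\|e^*\|>r/2}.$$
Also $N\,\mathbb E[v^TMv]\to R$. Letting $\gamma\to0$ gives $\limsup N\,\mathbb Eh_\theta(\hat x)\le R/2$.

*The pilot.* Theorem 2.2.1 gives $\mathbb E\|z_0-x^*\|^2=O(q^t+N^{-1/2})$. The following limits hold in probability.

- $t(\hat g_0-g^*)\to0$, since the sampling variance is $O(t^{-3})$.
- $\hat\Sigma\to\Sigma$, by (A1) and the law of large numbers at $x^*$.
- $\hat H\to H$, since each column has conditional variance at most $\Lambda^2/t^3$ and $F$ is $C^2$.

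For a fixed $u$, the vector $t(\hat g_0+u/t)$ equals $tg^*+u$ up to an error tending to $0$ in probability. So, with probability tending to one, its minimizing vertices lie in $\mathcal F$ and minimize $\langle u,\cdot\rangle$ over $\mathcal F$. Only finitely many vectors $u$ can occur in Step 3, so this holds for all its queries at once.

On that event, each round preserves $\mathcal V_1\subseteq\mathcal V$ and $\mathcal V_2\subseteq\mathcal V^\perp$, and raises the sum of their dimensions by one. After $p$ rounds $\mathcal V_1=\mathcal V$. Thus $\hat M\to M$ in probability, and the chosen design has risk $\Gamma_J$ with probability tending to one.

The pilot is independent of the randomness in Step 5, and there are only $J$ designs. Averaging the bound for a fixed design over the pilot's choice completes the proof. ∎

**Theorem 3.2.3.** *Let $F$ satisfy (A4), and let $f(\xi,x)=F(x)-\langle\xi,x\rangle$ with $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. Consider any randomized algorithms that know $F$, $P$ and $\Sigma$, learn about $\theta$ only through at most $N$ block gradients, and return $\hat x\in P$. Then*
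$$\liminf_{N\to\infty}\ \sup_{\|\theta\|\le N^{-1/4}}N\,\mathbb Eh_\theta(\hat x)\ge\frac\Gamma2 .$$

*Proof.* Fix $\gamma\in(0,1)$ and write $\|d\|_H^2=d^THd$.

*The prior.* Choose $y^\circ$ in the relative interior of $\mathcal F$, and set
$$y_N=x^*+c_2N^{-1/4}(y^\circ-x^*),\qquad\theta_N=\nabla F(y_N)-g^*,$$
with $c_2>0$ so small that $\|\theta_N\|\le N^{-1/4}/2$. Then $x(\theta_N)=y_N$. The face $\mathcal F$ contains a relative ball around $y_N$ with radius of order $N^{-1/4}$.

Let $\theta=\theta_N+v$ with $v\sim\mathcal N(0,\Sigma/(\gamma N))$, and let $G$ be the event $\|v\|\le N^{-1/3}$. Its complement has probability smaller than any power of $1/N$. On $G$, for large $N$, we have $\|\theta\|\le N^{-1/4}$. By Lemma 3.2.1 and the Lipschitz bound on $x(\cdot)$, the point $x(\theta)$ then lies in the relative interior of $\mathcal F$.

It follows that $\nabla F(x(\theta))-\nabla F(y_N)-v$ is orthogonal to $\mathcal V$. Multiply this vector by $M$ and use the continuity of the Hessian. Uniformly on $G$,
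$$d:=x(\theta)-y_N=Mv+o(1)\|v\|.\tag{3.2.2}$$

*Reduction to estimation.* Choose $r>0$ such that $\nabla^2F\succeq(1-\gamma)H$ within distance $r$ of $x^*$. Put $\hat d=\hat x-y_N$ if $\|\hat x-x^*\|\le r$, and $\hat d=0$ otherwise. On $G$, for large $N$,
$$h_\theta(\hat x)\ge\frac{1-\gamma}2\|\hat d-d\|_H^2 .$$
In the first case this follows from Taylor's formula and the optimality of $x(\theta)$. In the second case the left side is at least $\sigma r^2/8$, while the right side tends to $0$.

Since $\hat d$ is bounded, $\mathbb E[\|\hat d-Mv\|_H^2\mathbf 1_{G^c}]=o(1/N)$. Together with (3.2.2), this gives
$$\sup_{\|\theta\|\le N^{-1/4}}\sqrt{\mathbb Eh_\theta(\hat x)}\ge\sqrt{\frac{1-\gamma}2\,\mathbb E\|\hat d-Mv\|_H^2}-o(N^{-1/2}),\tag{3.2.3}$$
where the expectation on the right includes the prior.

*The posterior.* A query reveals one block of some $\xi_i+\theta$. Let $n_S$ be the number of samples of which exactly the blocks in $S$ were seen, increased by $\gamma N$ when $S$ is the full set. Then $\sum_S|S|n_S\le(1+l\gamma)N$.

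As in Theorem 3.1.2, adaptivity does not change the form of the likelihood. The posterior of $v$ is therefore Gaussian, with precision matrix
$$\Phi=\sum_Sn_SQ_S,\qquad Q_S=(I_S\Sigma I_S)^\dagger .$$
Since $MHM=M$, we get $\mathbb E\|\hat d-Mv\|_H^2\ge\mathbb E\operatorname{tr}(M\Phi^{-1})$.

The matrices $A_S=n_S\Phi^{-1}Q_S$ are admissible in (3.2.1), and $Q_S\Sigma Q_S=Q_S$. By Cauchy–Schwarz,
$$\Gamma\le\Big(\sum_S|S|n_S\Big)\sum_Sn_S\operatorname{tr}(M\Phi^{-1}Q_S\Phi^{-1})\le(1+l\gamma)N\operatorname{tr}(M\Phi^{-1}).$$
Insert this into (3.2.3) and let $\gamma\to0$. ∎

**Obs.** If an algorithm evaluates only full sample gradients, then $\Phi\preceq(1/l+\gamma)N\Sigma^{-1}$. The same proof then gives the lower bound with $l\operatorname{tr}(M\Sigma)$ in place of $\Gamma$. Under strict complementarity, this is the constant of the empirical minimizer and of [6], expressed in block gradients.

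Let $S_*$ be the set of blocks in which $\mathcal F$ is not a single vertex. Then
$$\operatorname{tr}(M\Sigma)\le\Gamma\le\min\Big\{|S_*|\operatorname{tr}(M\Sigma),\ \Big(\sum_j\sqrt{\operatorname{tr}(M_{jj}\Sigma_{jj})}\Big)^2\Big\}.$$
The left inequality is the triangle inequality for the Frobenius norm. For the right one, take $A_S=I_S$ on $S_*$ and its complement, or on the singletons. So when $S_*$ is nonempty, Algorithm 4 with large $J$ improves on every full-gradient method by a factor approaching at least $l/|S_*|$.

# Conclusions

Under a global KL inequality and mean-square Lipschitz noise, stochastic BCFW with SSC keeps its linear rate for all three selection rules. The $\varepsilon^{-4}$ sample cost of [T] drops to $(1+o(1))N^*(\varepsilon)$ block gradients when $n\ge\varepsilon^{-\alpha}$ with $\alpha>1/2$, and this is optimal. For strongly convex $C^2$ problems, the method comes arbitrarily close to the local constant $\Gamma$, which can lie below the constant of the empirical minimizer.

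The exact constants are asymptotic, and we did not optimize the accuracy at which they take effect. They refer to a model in which each block gradient has unit cost. The local lower bound is for Gaussian noise, so other known noise distributions may allow smaller constants, and a general design may involve $2^l-1$ subsets. Future work could address efficient design selection and the exact constant for $n\le\varepsilon^{-1/2}$.
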